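# Optimal rates for learning derivatives with smooth Mercer kernels on general and convex domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reproducing kernel Hilbert space (RKHS) of a $C^{2s}$ Mercer kernel embeds into $C^s$, so error bounds in the RKHS norm also control $s$ derivatives. We determine how far this can be improved for regression with $m$ samples, Gaussian noise, an arbitrary unknown marginal and a source condition of order $r>1/2$. All rates are worst-case over kernels of the given smoothness. We construct a domain on which no algorithm improves either the resulting rate $m^{-(2r-1)/(4r+2)}$ or the order $s$. On convex domains both can be improved. For $C^t$ kernels with $t/2\le k<t$ and $r>k/t$, the minimax rate in $C^k$ is $(\log m/m)^{(r-k/t)/(2r)}$. For $k=t$ there is no uniform rate, although knowledge of the marginal restores a polynomial rate when $r>1$.

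*MSC:* 68T05; 62G08; 46E22

*Keywords:* Learning theory; Derivative reproducing; Minimax lower bounds; General domains; Regularized least squares

## 1. Introduction

Derivatives of a regression function are often estimated by differentiating the output of a kernel method. The justification comes from the regularity of functions in an RKHS.

By a *domain* we mean a compact set $X\subset\mathbb R^n$ that is the closure of its nonempty interior. Let $K$ be a *Mercer kernel* on $X$, that is, a continuous, symmetric, positive semidefinite kernel. Write $\mathscr H_K$ for its RKHS and $K_x=K(x,\cdot)$. Zhou [13, Theorem 1 and (2.4)] proved that $K\in C^{2s}(X\times X)$ implies $\mathscr H_K\subset C^s(X)$. More precisely, for $|\alpha|\le s$ the function $(D^\alpha K)_x=D^{(\alpha,0)}K(x,\cdot)$ belongs to $\mathscr H_K$, and

$$D^\alpha f(x)=\langle (D^\alpha K)_x,f\rangle_K,\qquad \langle (D^\alpha K)_x,(D^\alpha K)_y\rangle_K=D^{(\alpha,\alpha)}K(x,y).\tag{1.1}$$

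The boundary of $X$ may be arbitrary. A stated application is to transfer learning rates from $\mathscr H_K$ to $C^s(X)$. We ask how much this transfer loses.

### 1.1. Learning derivatives by regularization

We observe $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ with $y_i=f(x_i)+\varepsilon_i$. The $x_i$ have an unknown distribution $\rho$ on $X$, the $\varepsilon_i$ are $N(0,\sigma^2)$ with $\sigma>0$, and all these variables are independent. Define $T_\rho h=\int h(y)K_y\,d\rho(y)$ on $\mathscr H_K$. For a fixed $r>1/2$ we assume the *source condition*

$$f\in\mathscr F_r(K,\rho):=\{T_\rho^{\,r-1/2}g:\|g\|_K\le1\}.\tag{1.2}$$

This is the image of the unit ball of $L^2(\rho)$ under the $r$th power of the integral operator, where an eigenfunction $\varphi$ with eigenvalue $\mu>0$ is extended to $X$ as $\mu^{-1}\int\varphi(y)K_y\,d\rho(y)$.

Put $q=\lceil r-1/2\rceil$ and $f^{(0)}=0$. Define $f_{\mathbf z}=f^{(q)}$ by

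$$f^{(j)}=\arg\min_{h\in\mathscr H_K}\Big\{\frac1m\sum_{i=1}^m(y_i-h(x_i))^2+\lambda\|h-f^{(j-1)}\|_K^2\Big\}.\tag{1.3}$$

For $r\le3/2$ this is ordinary regularized least squares.

### 1.2. Learning on general domains

With a suitable $\lambda$, the error $\|f_{\mathbf z}-f\|_K$ is of order at most $m^{-(2r-1)/(4r+2)}$ [8,1]. By (1.1), the same rate holds in $C^s(X)$ for $C^{2s}$ kernels. Lower bounds are known in the $\mathscr H_K$ norm [2,3], but they do not apply to the weaker $C^s$ norm. Since the embedding is compact, one might expect a better rate there.

Our first aim is to show that no improvement is possible for general domains. Theorem 1 gives a domain on which this rate is optimal even for function values, and on which $s+1$ derivatives cannot be learned at any uniform rate.

### 1.3. Smoothness of the kernel

To learn gradients, Smale and Zhou [8] assumed $K\in C^{2+\epsilon}$, and one motivation of [13] was to remove the $\epsilon$. Our second aim is to find the smoothness that is really needed on a convex domain. Theorem 2 shows that $C^{k+\epsilon}$ suffices for $k$ derivatives when $r\ge1$, and that this $\epsilon$ cannot be removed.

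**Example 1** (*Learning gradients*). Let $X$ be convex and $r=1$. The minimax error in $C^1(X)$, in the worst case over kernels, has the following order.

| Kernel class | Error |
|---|---|
| $C^{2+\epsilon}$ | $m^{-1/4}$ |
| $C^2$ | $(\log m/m)^{1/4}$ |
| $C^{1+\epsilon}$, $0<\epsilon<1$ | $(\log m/m)^{\epsilon/(2+2\epsilon)}$ |
| $C^1$ | does not tend to zero |

On the domain of Theorem 1, the order for $C^2$ kernels is $m^{-1/6}$.

The best earlier bound we know for all $C^{2s}$ kernels on a convex domain combines (1.1) with the eigenvalue-dependent rates of [2,3]. It is $m^{-(2r-1)/(4r+2p)}$ with $p=n/(n+2s)$. Theorem 2 improves it by a power of $m$. The gain comes from derivatives of $K$ that (1.1) does not need: for the reproducing property, $s$ derivatives in each variable suffice [9, Corollary 4.36]. Theorem 3 shows that the earlier bound is optimal if only those derivatives are controlled.

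Liu and Li [7] bound derivative errors for general kernels through the $\mathscr H_K$ norm, and more sharply for uniformly bounded eigenfunctions. Tuo and Zou [11] obtain sharp uniform rates for derivatives when $\mathscr H_K$ is a Sobolev space and the design is regular. Like them, we estimate single functionals by interpolation before taking a supremum. They interpolate between $L^2$ and $\mathscr H_K$, whereas we interpolate between $\mathscr H_K$ and $C^t$. Hou and Li [5] prove uniform derivative bounds for Hölder targets with wavelet and Gaussian kernels. One of their bias counterexamples couples a point evaluation to a distant, spread-out function, a feature that our test kernels share.

## 2. Error bounds and test kernels

**Definition 1.** For $k\in\mathbb Z_+$, let $C^k(X)$ consist of the continuous functions whose derivatives of order at most $k$ exist in the interior and extend continuously to $X$. Its norm is $\max_{|\alpha|\le k}\|D^\alpha f\|_\infty$. For $t=k+\tau$ with $0<\tau<1$, the space $C^t(X)$ is defined by including in this maximum the $\tau$-Hölder seminorms of the derivatives of order $k$. Let $\mathscr K^t$ be the set of Mercer kernels with $\|K\|_{C^t(X\times X)}\le1$.

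**Definition 2.** The minimax errors with unknown and with known marginal are

$$\mathscr E_{m,k}(K)=\inf_{\hat f}\sup_\rho\sup_{f\in\mathscr F_r(K,\rho)}\mathbb E\|\hat f-f\|_{C^k},\qquad \mathscr E^*_{m,k}(K)=\sup_\rho\inf_{\hat f}\sup_{f\in\mathscr F_r(K,\rho)}\mathbb E\|\hat f-f\|_{C^k}.$$

Here $\hat f$ ranges over all $C^k$-valued estimators based on $\mathbf z$, and the loss is infinite if $f\notin C^k(X)$. For a class of kernels we take the supremum over the class.

Clearly $\mathscr E^*_{m,k}\le\mathscr E_{m,k}$. Both are nonincreasing in $m$, so lower bounds need only be proved for large $m$. We take $m\ge3$. Constants in $\lesssim$ and $\asymp$ may depend on $X,s,t,k,r,\sigma$, but not on $m,K,\rho,f$.

We first need a bound in $\mathscr H_K$. It is known in substance [1–3], but we shall reuse its proof. Put
$$\mathscr N(\lambda)=\sup_\nu\operatorname{tr}\big(T_\nu(T_\nu+\lambda)^{-1}\big),$$
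where $\nu$ runs over probability measures on $X$.

**Lemma 1.** *Suppose that $K(x,x)\le1$ on $X$, $0<\lambda\le1$ and $m\lambda^{2r}\ge1$. Then every $f\in\mathscr F_r(K,\rho)$ satisfies*
$$\mathbb E\|f_{\mathbf z}-f\|_K\lesssim\lambda^{r-1/2}+\sqrt{\mathscr N(\lambda)/(m\lambda)}.$$

**Proof.** Give $\mathbb R^m$ the norm $\|c\|_m^2=m^{-1}\sum c_i^2$, and let $Sh=(h(x_i))_{i=1}^m$. Write $T=T_\rho$. The corresponding operator for the empirical measure is $\hat T=S^*S$. Both have trace at most one. Set
$$R_j(\mu)=\Big(\frac\lambda{\lambda+\mu}\Big)^j,\qquad\Gamma(\mu)=\frac{1-R_q(\mu)}\mu\le\frac q{\lambda+\mu}.$$
Solving (1.3) gives $f_{\mathbf z}=\Gamma(\hat T)S^*y$. Hence

$$f_{\mathbf z}-f=\Gamma(\hat T)S^*\varepsilon-R_q(\hat T)f.\tag{2.1}$$

Given the $x_i$, the first term has mean square norm $\sigma^2m^{-1}\operatorname{tr}(\hat T\Gamma(\hat T)^2)\lesssim\mathscr N(\lambda)/(m\lambda)$.

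For the second term we show, by induction on $\lceil\gamma\rceil$, that
$$\mathbb E\|R_j(\hat T)T^\gamma g\|_K\lesssim\lambda^\gamma\qquad(0<\gamma\le r-\tfrac12,\ j\ge\gamma,\ \|g\|_K\le1).$$
If $\gamma\le1$, let $f_0=T^\gamma1_{[0,\lambda)}(T)g$ and $w=T^{\gamma-1}1_{[\lambda,1]}(T)g$. If $\gamma>1$, let $f_0=0$ and $w=T^{\gamma-1}g$. In both cases

$$T^\gamma g=f_0+\Delta+\hat Tw,\qquad\Delta=(T-\hat T)w.\tag{2.2}$$

The function $-\Delta$ is the centred average of the $w(x_i)K_{x_i}$. Also $\|w\|_{L^2(\rho)}=\|T^{1/2}w\|_K\le\max(1,\lambda^{\gamma-1/2})$ and $m^{-1/2}\le\lambda^r$. Therefore

$$\|f_0\|_K\le\lambda^\gamma,\qquad\mathbb E\|\Delta\|_K\le m^{-1/2}\|w\|_{L^2(\rho)}\le\lambda^\gamma.\tag{2.3}$$

Finally,

$$\mathbb E\|(\hat T+\lambda)R_j(\hat T)w\|_K=\lambda\,\mathbb E\|R_{j-1}(\hat T)w\|_K\lesssim\lambda^\gamma.\tag{2.4}$$

This follows from $\|w\|_K\le\lambda^{\gamma-1}$ when $\gamma\le1$, and from the induction hypothesis otherwise. Applying the contraction $R_j(\hat T)$ to (2.2) completes the induction. Now take $\gamma=r-1/2$ and $j=q$. □

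All our lower bounds use one family of kernels. Take smooth functions $u_1,\dots,u_d,v_1,\dots,v_M$ on $X$ with pairwise disjoint supports and $0\le u_i\le1$. Take also $A_1,\dots,A_M\in\{\pm1\}^d$ and $a,b>0$. With $e^i$ the standard basis of $\mathbb R^d$, define

$$\Phi=a\sum_{i=1}^du_ie^i+b\sum_{j=1}^Mv_jA_j,\qquad K(x,y)=\Phi(x)\cdot\Phi(y).\tag{2.5}$$

The sample sees the coordinates of $\xi\in\mathbb R^d$ through the values of $\xi\cdot\Phi$ on the supports of the $u_i$. The functions $v_j$ add up the errors in these coordinates with prescribed signs. Indeed, with $V=\min_j\|v_j\|_{C^k}$,

$$\|\xi\cdot\Phi\|_{C^k}\ge bV\max_j|A_j\cdot\xi|.\tag{2.6}$$

If all $2^d$ sign vectors occur, the maximum equals $|\xi|_1$. This is the classical embedding of $\ell_1^d$ into $\ell_\infty^{2^d}$.

The tensor products that make up $K$ have disjoint supports in $X\times X$, and $|A_j\cdot A_l|\le d$. So each kernel norm used below satisfies

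$$\|K\|\le2\max_{i,j,l}\big\{a^2\|u_i\otimes u_i\|,\ ab\|v_j\otimes u_i\|,\ b^2d\|v_j\otimes v_l\|\big\}.\tag{2.7}$$

Call a probability measure $\nu$ *balanced* if the numbers
$$\nu(\operatorname{supp}u_i),\quad U_1=\int u_i\,d\nu,\quad U_2=\int u_i^2\,d\nu>0,\quad\int v_j\,d\nu,\quad W=\int v_j^2\,d\nu$$
do not depend on $i$ or $j$.

**Lemma 2.** *Let $K$ be given by (2.5), let $\nu$ be balanced, and put $\mu=a^2U_2+b^2MW$.*

(a) *If the $A_j$ list all $2^d$ sign vectors and $m\mu^{2r}\lesssim d$, then $\mathscr E^*_{m,k}(K)\gtrsim bV\sqrt d\,\mu^{r-1/2}$.*

(b) *The same bound holds if the $A_j$ are the rows of a Hadamard matrix of order $d\ge16$ and $m\mu^{2r}\lesssim\log d$.*

(c) *Suppose that the $A_j$ list all sign vectors, $K(x,x)\le1/16$ on $X$, and $d$ is even with $d\ge Cm$ for a sufficiently large $C=C(\sigma)$. Then $\mathscr E_{m,k}(\frac14+K)\gtrsim abVdU_1$.*

**Proof.** The Kullback–Leibler divergence between the laws of $\mathbf z$ under $(\rho,f)$ and $(\rho',f')$ is

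$$m\,\mathrm{KL}(\rho,\rho')+\frac m{2\sigma^2}\|f-f'\|^2_{L^2(\rho)}.\tag{2.8}$$

We use two standard facts [10, Chapter 2].

- *Assouad's lemma.* Let hypotheses be indexed by $\{\pm1\}^N$. Suppose that neighbours have divergence at most $1$, and that any two targets are at distance at least $\delta$ times the Hamming distance of their indices. Then the minimax error is $\gtrsim N\delta$.
- *Fano's lemma.* If $N\ge16$ hypotheses have pairwise divergences at most $\frac12\log N$ and pairwise distances at least $\delta$, then the minimax error is $\gtrsim\delta$.

The map $\xi\mapsto\xi\cdot\Phi$ identifies the span of $\Phi(X)$ with $\mathscr H_K$, and $T_\rho$ with the matrix $\int\Phi\Phi^{\mathsf T}d\rho$. Both choices of sign vectors satisfy $\sum_jA_jA_j^{\mathsf T}=MI$, so $T_\nu=\mu I$. Thus $\xi\cdot\Phi\in\mathscr F_r(K,\nu)$ whenever $|\xi|\le\mu^{r-1/2}$, and $\|\xi\cdot\Phi\|^2_{L^2(\nu)}=\mu|\xi|^2$.

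(a) Take $\rho=\nu$ and $\xi=\kappa\mu^{r-1/2}d^{-1/2}\omega$ for $\omega\in\{\pm1\}^d$. Neighbours have divergence $2\kappa^2m\mu^{2r}/(\sigma^2d)$, which is at most $1$ for a small constant $\kappa\le1$. Apply (2.6) and Assouad's lemma.

(b) Restrict $\omega$ to $A_1,\dots,A_d$. The divergences equal $\kappa^2m\mu^{2r}/\sigma^2$, which is at most $\frac12\log d$ for small $\kappa$. Since $A_j\cdot(A_j-A_l)=d$ for $l\ne j$, the claim follows from (2.6) and Fano's lemma.

(c) Now the marginal varies. For $\omega\in\{\pm1\}^{d/2}$, put $w_{2i-1}=1+\omega_i/2$ and $w_{2i}=1-\omega_i/2$. Let $\rho_\omega$ have $\nu$-density $w_i$ on $\operatorname{supp}u_i$ and $1$ elsewhere. The kernel $\frac14+K$ has feature map $(\frac12,\Phi)$. Since $\sum_jA_j=0$, its operator is

$$T_{\rho_\omega}=\begin{pmatrix}1/4&z^{\mathsf T}\\ z&\operatorname{diag}(B_i)\end{pmatrix},\qquad z_i=\tfrac12aw_iU_1,\quad B_i=a^2w_iU_2+b^2MW.$$

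From $|\Phi|\le1/4$ we get $|z|\le1/8$ and $B_i\le1/16$. The largest eigenvalue $\Lambda$ lies in $[1/4,1]$. It does not depend on $\omega$, because changing $\omega$ only permutes coordinates. It has the eigenvector $(1,\xi^\omega)$, where
$$\xi_i^\omega=z_i/(\Lambda-B_i),\qquad|\xi^\omega|\le1.$$
Consequently $f_\omega=4^{-r}(\frac12+\xi^\omega\cdot\Phi)$ belongs to $\mathscr F_r(\frac14+K,\rho_\omega)$.

The coordinates $\xi_i^\omega$ take two values $\xi_+>\xi_->0$, according as $w_i=3/2$ or $1/2$. These values do not depend on $\omega$. Since $B_i$ increases with $w_i$ and $\Lambda-B_i\le1$, we have $\xi_+-\xi_-\ge aU_1/2$. By (2.6), $\|f_\omega-f_{\omega'}\|_{C^k}$ is at least $4^{-r}abVU_1$ times the Hamming distance.

For neighbours, $\mathrm{KL}(\rho_\omega,\rho_{\omega'})=\nu(\operatorname{supp}u_1)\log3\le(\log3)/d$. Moreover $|\xi^\omega-\xi^{\omega'}|^2\le2\xi_+^2\le4/d$, because $\frac d2\xi_+^2\le|\xi^\omega|^2\le1$. So (2.8) is at most $1$ when $d\ge Cm$, and Assouad's lemma applies. □

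## 3. Optimality of the embedding on general domains

Part (a) below is the known consequence of (1.1). Parts (b) and (c) show that neither its rate nor its range of $k$ can be improved.

**Theorem 1.** *Let $s\in\mathbb N$ and $r>1/2$.*

(a) *On every domain, $\mathscr E_{m,k}(\mathscr K^{2s})\lesssim m^{-(2r-1)/(4r+2)}$ for $0\le k\le s$.*

*For each $n$ there is a domain $X\subset\mathbb R^n$, independent of $s$ and $r$ and with connected interior if $n\ge2$, on which the following also hold.*

(b) *$\mathscr E_{m,k}(\mathscr K^{2s})\asymp m^{-(2r-1)/(4r+2)}$ for $0\le k\le s$.*

(c) *$\mathscr E_{m,k}(\mathscr K^{2s})\gtrsim1$ for $s<k\le2s$.*

**Proof.** By (1.1), $\|h\|_{C^s}\le\|h\|_K$. Since $\mathscr N(\lambda)\le1/\lambda$, Lemma 1 with $\lambda=m^{-1/(2r+1)}$ proves (a). The rest takes three steps.

*Step 1: The domain.* We construct $X$ and smooth functions $0\le\chi_j\le1$ on $X$ with disjoint supports such that

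- $\chi_j=1$ on some ball in $X$, whose centre we call $\bar x_j$;
- $\|D^\alpha\chi_j\|_\infty\to0$ as $j\to\infty$, for every $\alpha\ne0$;
- the width of $\operatorname{supp}\chi_j$ in the first coordinate tends to zero.

Let $h_j=4^{-j}$ for $j\ge1$. For $n=1$ take $X=\{0\}\cup\bigcup_j[h_j,2h_j]$ and the indicators of these intervals.

For $n=2$ put $N_j=2^{j^2}$ and consider the spiral strips

$$\Sigma_j=\Big\{h_j\big(10+\varrho\sin2\pi\vartheta,\ 2-\varrho\cos2\pi\vartheta\big):\ 0\le\vartheta\le N_j,\ \Big|\varrho-2+\frac\vartheta{N_j}\Big|\le\frac1{4N_j}\Big\}.$$

They lie in the disjoint slabs $7h_j<x^1<13h_j$ and shrink to the origin. Let $X$ be their union with $Q=[0,4]\times[-1,0]$. The interior of each $\Sigma_j$ meets that of $Q$, at small $\vartheta>0$ and $\varrho=2+1/(8N_j)$. Hence $X$ is a domain with connected interior. At a point of $\Sigma_j\cap Q$ we have $\varrho\ge2$, and so $\vartheta\le1/4$.

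Successive turns of $\Sigma_j$ do not touch. Thus $\vartheta$ is a single-valued smooth function on $\Sigma_j$, locally a polar angle divided by $2\pi$. Since $\varrho\ge1/2$, it satisfies $|D^\alpha\vartheta|\le C_\alpha h_j^{-|\alpha|}$ for $\alpha\ne0$.

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Let $\chi_j=\zeta(\vartheta/N_j)$ on $\Sigma_j$ and $\chi_j=0$ elsewhere. This function vanishes near $Q$, so it is smooth on $X$. For $\alpha\neq0$ the chain rule gives $|D^\alpha\chi_j|\le C'_\alpha h_j^{-|\alpha|}/N_j\to0$.

For $n>2$ take the product with $[0,1]^{n-2}$. After discarding finitely many indices, we may assume $\|\chi_j\|_{C^{2s}}\le1$ for all $j$.

*Step 2: Proof of (b).* Use all sign vectors in (2.5), with $u_i=\chi_i$ and $v_j=\chi_{d+j}$. Let $\nu$ be uniform on $\bar x_1,\dots,\bar x_d$. Take $a=c$ and $b=c/\sqrt d$ for a small constant $c$. Then $K\in\mathscr K^{2s}$ by (2.7), $V=1$ and $\mu=c^2/d$. With $d=\lceil m^{1/(2r+1)}\rceil$ we have $m\mu^{2r}\le d$. Lemma 2(a) gives the lower bound $\mu^{r-1/2}\asymp m^{-(2r-1)/(4r+2)}$.

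*Step 3: Proof of (c).* Take an even $d\ge Cm$, and define $u_i$, $A_j$ and $\nu$ as in Step 2. Choose $J\ge d$ so that all supports with index greater than $J$ have width at most $1/d$. Set
$$v_j(x)=\chi_{J+j}(x)\,(x^1-\bar x^1_{J+j})^k.$$
Then $V\ge1$ and $\|v_j\|_{C^{2s}}\lesssim1$. Since $k>s$, Leibniz's rule also gives $\|v_j\|_{C^s}\lesssim1/d$. In any derivative of $v_j\otimes v_l$ of order at most $2s$, one factor is differentiated at most $s$ times. Hence $\|v_j\otimes v_l\|_{C^{2s}}\lesssim1/d$.

For $a=b=c$ small, (2.7) gives $\|K\|_{C^{2s}}\le1/16$, so $\frac14+K\in\mathscr K^{2s}$. As $dU_1=1$, Lemma 2(c) finishes the proof. □

## 4. Learning derivatives on convex domains

A $C^t$ kernel guarantees only $t/2$ derivatives for a general element of $\mathscr H_K$. The output of (1.3), however, is a combination of the $K_{x_i}$ and has $t$ derivatives. On a convex domain we can interpolate between these two facts. Part (a) below is the routine case and is included for comparison.

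**Theorem 2.** *Let $X$ be a convex domain, $t>0$ and $r>1/2$. Let $k$ be an integer with $0\le k\le t$.*

(a) *If $k<t/2$, then $\mathscr E_{m,k}(\mathscr K^t)\asymp m^{-(2r-1)/(4r)}$.*

(b) *If $t/2\le k<t$ and $r>k/t$, then*
$$\mathscr E_{m,k}(\mathscr K^t)\asymp\Big(\frac{\log m}m\Big)^{(r-k/t)/(2r)}.$$

(c) *If $k=t$ or $r\le k/t$, then $\mathscr E_{m,k}(\mathscr K^t)\gtrsim1$.*

*Scheme (1.3) attains the upper bounds, with $\lambda=m^{-1/(2r)}$ in (a) and $\lambda=(\log m/m)^{1/(2r)}$ in (b).*

**Proof.** Steps 1–3 prove the upper bounds. In these steps $K\in\mathscr K^t$, $k<t$ and $r>\theta:=\max(1/2,k/t)$. Both choices of $\lambda$ satisfy the hypotheses of Lemma 1.

*Step 1: Interpolation.* We first check that

$$\|h\|_{C^{t/2}}\lesssim\|h\|_K.\tag{4.1}$$

This is known for cubes [12,13]. Write $t=2s+\tau$ with $s\in\mathbb Z_+$ and $0\le\tau<2$. By (1.1), $\|h\|_{C^s}\le\|h\|_K$, which settles $\tau=0$. For $|\alpha|=s$ and $G=D^{(\alpha,\alpha)}K$, (1.1) also gives
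$$|D^\alpha h(x)-D^\alpha h(y)|^2\le\big(G(x,x)-2G(x,y)+G(y,y)\big)\|h\|_K^2.$$
The bracket is $O(|x-y|^\tau)$. For $0<\tau\le1$ this holds because $G$ is $\tau$-Hölder on the convex set $X\times X$. For $\tau>1$, the gradient of $G(\cdot,x)-G(\cdot,y)$ is $O(|x-y|^{\tau-1})$, and we integrate it along the segment from $y$ to $x$. This proves (4.1).

On a convex domain, Hölder norms satisfy
$$\|h\|_{C^{(1-\eta)t_0+\eta t_1}}\lesssim\|h\|_{C^{t_0}}^{1-\eta}\|h\|_{C^{t_1}}^\eta\qquad(0\le\eta\le1);$$
see [4, Theorem A.5]. Taking $t_0=t/2$ and $t_1=t$, and using (4.1), we obtain

$$\|h\|_{C^k}\lesssim\|h\|_K^{2-2\theta}\|h\|_{C^t}^{2\theta-1},\qquad h\in\mathscr H_K\cap C^t(X).\tag{4.2}$$

For any probability measure $\nu$, differentiation under the integral gives

$$\Big\|\int h(y)K_y\,d\nu(y)\Big\|_{C^t}\le\|h\|_{L^2(\nu)}.\tag{4.3}$$

For $h\in\mathscr H_K$ and $\delta>0$, the right side equals $\|T_\nu^{1/2}h\|_K\le\delta^{-1/2}\|(T_\nu+\delta)h\|_K$. So (4.2) yields

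$$\|T_\nu h\|_{C^k}\lesssim\delta^{1/2-\theta}\|(T_\nu+\delta)h\|_K.\tag{4.4}$$

The constant is independent of $\nu$, so this applies to both $T$ and $\hat T$.

*Step 2: The noise term in (2.1).* Let $Z$ be a continuous centred Gaussian process on $X$. Suppose that $\mathbb EZ(x)^2\le A^2$ and $\mathbb E(Z(x)-Z(y))^2\le B^2|x-y|^{2\tau}$, where $B\ge A$ and $\tau>0$ is fixed. At radius $\delta$, the covering number of $X$ in the canonical metric of $Z$ is $\lesssim(1+B/\delta)^{n/\tau}$. Dudley's entropy bound [6, Chapter 11] therefore gives

$$\mathbb E\sup_X|Z|\lesssim A\sqrt{1+\log(B/A)}.\tag{4.5}$$

For $c\in\mathbb R^m$ put $Lc=\Gamma(\hat T)S^*c=S^*\Gamma(SS^*)c$. The bound on $\Gamma$, then (4.3), then (4.2) give

$$\|Lc\|_K\lesssim\lambda^{-1/2}\|c\|_m,\qquad\|Lc\|_{C^t}\lesssim\lambda^{-1}\|c\|_m,\qquad\|Lc\|_{C^k}\lesssim\lambda^{-\theta}\|c\|_m.$$

A linear functional of norm one on $(\mathbb R^m,\|\cdot\|_m)$, evaluated at $\varepsilon$, has variance $\sigma^2/m$. Condition on the $x_i$ and apply (4.5) to $Z=D^\alpha L\varepsilon$ for each $|\alpha|\le k$. We may take $A\asymp\lambda^{-\theta}m^{-1/2}$, $B\asymp\lambda^{-1}m^{-1/2}$ and $\tau=\min(1,t-k)$. In case (b) this gives
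$$\mathbb E\|L\varepsilon\|_{C^k}\lesssim\lambda^{-\theta}\sqrt{\log m/m}=\lambda^{r-\theta}.$$
In case (a), (4.1) allows $A\asymp B\asymp(m\lambda)^{-1/2}$ with $\tau=\min(1,t/2-k)$. No logarithm appears, and the bound is again $\lambda^{r-\theta}$.

*Step 3: The bias term in (2.1).* Write $f=f_0+\Delta+\hat Tw$ as in (2.2), with $\gamma=r-1/2$.

If $f_0\ne0$, it is the sum of the pieces $h_\delta=T^\gamma1_{[\delta,2\delta)}(T)g$ over $\delta=2^{-j}\lambda$, $j\ge1$. Applying (4.4) to $T^{-1}h_\delta$ gives $\|h_\delta\|_{C^k}\lesssim\delta^{r-\theta}$. Since $r>\theta$, the series converges in $C^k$ and $\|f_0\|_{C^k}\lesssim\lambda^{r-\theta}$. In particular, $f=f_0+Tw\in C^k(X)$.

Gaussian symmetrization [6] gives
$$\mathbb E\|\Delta\|_{C^k}\lesssim\mathbb E\Big\|\frac1m\sum_{i=1}^m\varepsilon_iw(x_i)K_{x_i}\Big\|_{C^k}.$$
Given the $x_i$, apply (4.5) with $A\asymp B\asymp m^{-1/2}\|Sw\|_m$ and $\tau=\min(1,t-k)$. By (2.3),
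$$\mathbb E\|\Delta\|_{C^k}\lesssim m^{-1/2}\|w\|_{L^2(\rho)}\le\lambda^{r-1/2}\le\lambda^{r-\theta}.$$

Let $h=f_0+\Delta$. Since $R_q(\hat T)h=h-\hat T\Gamma(\hat T)h$, inequality (4.4) with $\delta=\lambda$ and (2.3) give
$$\mathbb E\|R_q(\hat T)h\|_{C^k}\lesssim\mathbb E\|h\|_{C^k}+\lambda^{1/2-\theta}\,\mathbb E\|h\|_K\lesssim\lambda^{r-\theta}.$$
Likewise, (4.4) and (2.4) give $\mathbb E\|\hat TR_q(\hat T)w\|_{C^k}\lesssim\lambda^{r-\theta}$. Together with Step 2, this proves $\mathbb E\|f_{\mathbf z}-f\|_{C^k}\lesssim\lambda^{r-\theta}$, which is the upper bound in (a) and (b).

*Step 4: Kernels with two scales.* Fix two disjoint open balls in $X$. Fix also a smooth $0\le\psi\le1$ that is supported in the unit ball and equals $1$ near the origin. Let $h=c_0d^{-1/n}$, where the constant $c_0\le1$ is so small that each fixed ball contains $d$ disjoint closed balls of radius $h$.

In the first ball place $d$ disjoint bumps $u_i=\psi((\cdot-\bar x_i)/h)$. In the second place $M$ disjoint translates $v_j$ of $\psi(\cdot/\eta)$, where $\eta\le h$. When $M=2^d$, we take $\eta$ small enough for them to fit. Then $V\gtrsim\eta^{-k}$, and (2.7) becomes

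$$\|K\|_{C^t}\lesssim\max\{a^2h^{-t},\ ab\,\eta^{-t},\ b^2d\,\eta^{-t}\}.\tag{4.6}$$

Let $\nu$ be either normalized Lebesgue measure on $X$ or the uniform measure on the $\bar x_i$. Both are balanced, with $U_1\asymp U_2\asymp1/d$ and $MW\le1$. Choose

$$a=ch^{t/2},\qquad b=c\,\eta^th^{-t/2},\qquad\eta^t\le h^t/d.\tag{4.7}$$

All three terms in (4.6) are then at most $c^2$, so $\|K\|_{C^t}\le1/16$ for small $c$. Since $b^2\le a^2/d$, we have

$$\mu\asymp h^t/d\asymp d^{-1/p},\qquad p=\frac n{n+t}.\tag{4.8}$$

*Step 5: The lower bounds.* Suppose that $t/2\le k<t$. Let $d$ be a power of two with $d\asymp(m/\log m)^{p/(2r)}$. Use a Hadamard matrix, and take $\eta^t=h^t/d$ in (4.7). Then $\mu\asymp\eta^t\asymp(\log m/m)^{1/(2r)}$, so $m\mu^{2r}\asymp\log d$. Also
$$bV\sqrt d\gtrsim\eta^{t/2-k}\asymp\mu^{1/2-k/t}.$$
Lemma 2(b) gives the lower bound $\mu^{r-k/t}$. This proves (b), and also (c) when $k<t$.

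If $k=t$, use all sign vectors, an even $d\ge Cm$ and (4.7). Then $abVdU_1\gtrsim1$, and Lemma 2(c) proves the rest of (c).

For (a), take $d=1$, both signs, fixed $h$ and $\eta$, and let $\nu$ be the point mass at $\bar x_1$. Replace (4.7) by $a=cm^{-1/(4r)}$ and $b=c$. Then $K\in\mathscr K^t$ for small $c$, and $\mu=a^2$. Lemma 2(a) gives the lower bound $\mu^{r-1/2}\asymp m^{-(2r-1)/(4r)}$. □

## 5. Mixed smoothness and additional data

We now examine two features of Theorem 2: the use of all derivatives of $K$ up to order $t$, and the unknown marginal. Let $\mathscr K^{s,s}$ be the set of Mercer kernels $K\in C^{2s}(X\times X)$ with
$$\max_{|\alpha|,|\beta|\le s}\|D^{(\alpha,\beta)}K\|_\infty\le1.$$

**Theorem 3.** *Let $X$ be a convex domain.*

(a) *If $s\in\mathbb N$, $r>1/2$ and $p=n/(n+2s)$, then $\mathscr E_{m,s}(\mathscr K^{s,s})\asymp m^{-(2r-1)/(4r+2p)}$.*

(b) *If $t\in\mathbb N$, $r>1$ and $p=n/(n+t)$, then $\mathscr E^*_{m,t}(\mathscr K^t)\asymp m^{-(r-1)/(2r+p)}$.*

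**Proof.** Put $t=2s$ in (a). In both cases (4.1) holds, in (a) directly by (1.1). We first derive the standard estimate $\mathscr N(\lambda)\lesssim\lambda^{-p}$ for $0<\lambda\le1$.

Take a $\delta$-net of $X$ with $O(\delta^{-n})$ points. Let $P$ be the orthogonal projection in $\mathscr H_K$ onto the functions whose derivatives of order less than $t/2$ vanish on the net. Its range has codimension $O(\delta^{-n})$. Taylor's formula and (4.1) give $\|PK_x\|_K\lesssim\delta^{t/2}$, so $\operatorname{tr}(PT_\nu P)\lesssim\delta^t$ for every $\nu$. Hence $\mathscr N(\lambda)\lesssim\delta^{-n}+\delta^t/\lambda$, and $\delta=\lambda^{1/(n+t)}$ gives the estimate.

Set $\lambda=m^{-1/(2r+p)}$. The upper bound in (a) follows from Lemma 1.

For (b), let $\mu_j>0$ be the eigenvalues of $T_\rho$, with eigenfunctions $\varphi_j$ orthonormal in $L^2(\rho)$. Then $f=\sum c_j\varphi_j$ with $\sum\mu_j^{-2r}c_j^2\le1$. As $\rho$ is known, we may use
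$$\hat f=\sum_{\mu_j\ge\lambda}\hat c_j\varphi_j,\qquad\hat c_j=\frac1m\sum_{i=1}^my_i\varphi_j(x_i).$$
There are at most $2\mathscr N(\lambda)$ terms. Since $\|f\|_\infty\le1$, each $\hat c_j$ has mean $c_j$ and variance at most $(1+\sigma^2)/m$. By (4.3),
$$\mathbb E\|\hat f-f\|_{C^t}^2\le\sum_{\mu_j\ge\lambda}\frac{\mathbb E(\hat c_j-c_j)^2}{\mu_j^2}+\sum_{\mu_j<\lambda}\frac{c_j^2}{\mu_j^2}\lesssim\frac{\lambda^{-2-p}}m+\lambda^{2r-2}=2\lambda^{2r-2}.$$

For the lower bounds, use the bumps from Step 4 of Theorem 2 with all sign vectors and $d=\lceil\lambda^{-p}\rceil$.

In (a) take $a=ch^s$ and $b=c\eta^s/\sqrt d$. By (2.7), the mixed norm of $K$ is
$$\lesssim\max\{a^2h^{-2s},\ ab(h\eta)^{-s},\ b^2d\eta^{-2s}\}=c^2,$$
so $K\in\mathscr K^{s,s}$ for small $c$. Here $bV\sqrt d\gtrsim1$. In (b) take (4.7), which gives $bV\sqrt d\gtrsim h^{-t/2}\sqrt d$.

In both cases $b^2\le a^2/d$, so (4.8) holds. Thus $\mu\asymp\lambda$ and $m\mu^{2r}\asymp d$. Lemma 2(a) gives the lower bounds $\lambda^{r-1/2}$ and $\lambda^{r-1}$, respectively. □

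The Hermite and semi-supervised algorithms of [13] receive more information than $\mathbf z$. The first part of the following corollary shows that the lower bounds apply to them as well.

**Corollary 1.** *Each of the following strengthenings holds separately.*

(a) *All lower bounds in Theorems 1–3 remain valid if the learner also receives the exact derivatives of $f$ of positive order at the sample points, and any prescribed finite number $\ell=\ell(m)$ of unlabelled points drawn from $\rho$.*

(b) *The lower bounds in Theorem 2(b), (c) and Theorem 3 remain valid for marginals whose density with respect to normalized Lebesgue measure lies in $[1/2,3/2]$.*

(c) *Let $\beta_m$ be any of the lower rates in Theorems 1 and 2, including $\beta_m=1$, and let $\delta_m\to0$. Then a single kernel $K$ in the relevant class satisfies $\mathscr E_{m,k}(K)\ge\delta_m\beta_m$ for infinitely many $m$.*

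**Proof.** (a) Use the atomic choice of $\nu$. Every target in Lemma 2 is then constant near each atom, so all derivative data vanish. In Lemma 2(a), (b) the marginal is fixed, so unlabelled points carry no information. In Lemma 2(c) they add at most $\ell(\log3)/d$ to (2.8), and it suffices to take $d\ge C(m+\ell)$.

(b) Use Lebesgue measure in Step 4 of Theorem 2.

(c) Put $t=2s$ in the case of Theorem 1. For $j=1,2,\dots$, carry out the construction with atomic marginals on mutually disjoint supports. For this, use disjoint balls in Theorem 2 and disjoint finite sets of the functions $\chi_i$ in Theorem 1. Choose the constant $c$ at stage $j$ so that the kernel $K^{(j)}$ from (2.5) has $C^t$ norm at most $2^{-j}/16$.

For every large $m$, stage $j$ can be built to give a lower bound $\kappa_j\beta_m$, where $\kappa_j>0$ does not depend on $m$. Build it for an $m_j>m_{j-1}$ with $\delta_{m_j}\le\kappa_j$. Let $K=\sum_jK^{(j)}$, adding $1/4$ once if Lemma 2(c) is used. Then $K\in\mathscr K^t$.

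The class $\mathscr F_r(K,\rho)$ depends only on the sections $K_y$ with $y\in\operatorname{supp}\rho$. The other summands therefore do not change the hypotheses of stage $j$, and $\mathscr E_{m_j,k}(K)\ge\kappa_j\beta_{m_j}\ge\delta_{m_j}\beta_{m_j}$. □

These results are worst-case statements, and particular kernels can admit faster rates. We have not treated the choice of $\lambda$ when $r$ is unknown, or the exact rates on intermediate domains such as cusps.
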